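# Learning chemical reaction networks in large volumes: optimal observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a stochastic mass-action system of volume $V$ must be observed before its reactions can be learned. Suppose the system runs near a stable equilibrium or limit cycle, and that $k\ge1$ derivatives of the rate functions along this attractor are needed to single out the network. Then a trajectory of length $T$ suffices precisely when $T/V^{k-1}\to\infty$, so larger systems can be harder to learn. For networks with at most $s$ reactions per channel, each of order at most $d$, the worst case is $k=\min(d,2s-1)$. An $l^1$-penalized likelihood with explicit weights attains this time. It loses at most a factor $\ln V$ under arbitrary dynamics in a compact set of positive concentrations. The unweighted penalty can need $T\gg V^{d-1}$ even for $s=1$, however it is tuned.

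**AMS subject classifications.** 92C42, 62M05, 60J28

## 1 Introduction

Continuous-time Markov chains are the standard model for chemical and cellular processes in which fluctuations matter. Zhang, Klus, Conrad and Schütte [17] proposed to learn such a model from a fully observed trajectory on $[0,T]$. They group reactions with the same net effect into channels, expand the propensity of each channel in polynomials, and maximize the likelihood with an $l^1$ penalty. For a fixed finite ergodic system they prove consistency and asymptotic normality as $T\to\infty$. The volume $V$ appears in their propensities but is held fixed in the analysis.

This paper asks how $T$ must depend on $V$. The trajectory contains about $VT$ reaction events, so one might expect large systems to be learned quickly. Consider, however, the two networks
$$S\xrightarrow{2}2S,\quad 2S\xrightarrow{2}S\qquad\text{and}\qquad \emptyset\xrightarrow{1}S,\quad 2S\xrightarrow{1}3S,\quad 2S\xrightarrow{2}S. \tag{1}$$
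Their birth propensities are $2x$ and $V+x(x-1)/V$. Both systems settle in the region $x=V+O(\sqrt V)$, where these differ by $O(1)$. Telling them apart takes time of order $V$, that is, about $V^2$ events.

In general, the fluctuations around an attractor reveal the derivatives of order $k$ of the rate functions to accuracy $(V^{k-1}/T)^{1/2}$. What matters is therefore how many derivatives determine the network. Table 1 gives the worst case.

**Table 1.** Worst case over networks with at most $s$ reactions per channel, when the candidate reactions have order at most $d$. For $k\ge1$, the critical observation time is $V^{k-1}$.

| Known beforehand | $k$ |
|---|---|
| which reactions are present | $\min(d,s-1)$ |
| that each channel has at most $s$ reactions | $\min(d,2s-1)$ |
| only that rate constants are nonnegative | $\min(d,2s)$ |

We first discuss related work. Distinct networks can have the same deterministic dynamics [2], whereas exact transition rates on enough states identify the stochastic model [5]. That fluctuations carry information on parameters is the theme of [12], and [9] computes the Fisher information in the linear noise approximation. Recovery of polynomial vector fields from sufficiently rich attractors is studied in [15]. To our knowledge, the dependence of the necessary observation time on volume and sparsity has not been determined.

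The numbers $2s-1$ and $2s$ are familiar from moment problems [1, 8], finite mixtures [7, 16] and super-resolution [4, 10]. For positive sources, linear programming gives the exponent $2s$ [11]. The $l^1$ method reaches $2s-1$ in one dimension under a nondegeneracy condition [3], and its behavior in several dimensions depends on the geometry of the sources [13]. We borrow polynomial certificates from this literature, and Proposition 1 is a standard application of them. Our weights are modeled on the Chebyshev–Markov extremal property of Gaussian quadrature [8]. The use of a small-ball estimate in place of mixing comes from [14].

The contributions are the following three.

1. We find the exact observation time for each network near a stable equilibrium or limit cycle, with a lower bound valid for all estimators (Theorem 1).
2. We change only the weights in the convex problem of [17], and show that it then attains the optimal time for sparse networks with any number of species. Up to a logarithm, this requires no stability or mixing (Theorem 2).
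3. We show that the original penalty can lose the entire benefit of sparsity, even with the best data-dependent tuning (Proposition 4).

Several issues are left aside. The list of candidate reactions is fixed, all copy numbers are of order $V$, and conservation laws are excluded. We also do not know whether the logarithm for general dynamics is necessary.

Section 2 introduces the model and Section 3 the two learning tasks. Section 4 works out three examples. Section 5 states the asymptotic results. Appendices A and B contain auxiliary lemmas, and Appendix C the proofs for Section 5.

## 2 Reaction networks in a large volume: forward problem

There are $n$ species and $K$ channels, with distinct nonzero state change vectors $v_1,\dots,v_K\in\mathbb Z^n$. As in [17], these vectors are read off from the data. The candidate reactions $1,\dots,N$ are partitioned into sets $\mathcal I_1,\dots,\mathcal I_K$. Reaction $j\in\mathcal I_i$ is $y_j\to y_j+v_i$, where $y_j,\,y_j+v_i\in\mathbb N^n$.

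The complexes $y_j$ within a channel are distinct and have order $|y_j|_1\le d$, where $d\ge2$. The library is *full* if it contains all such reactions. We write $|\cdot|$ for the Euclidean norm.

Let $x^{\underline y}=\prod_l x_l(x_l-1)\cdots(x_l-y_l+1)$. For $\omega\in\mathbb R^N$ define
$$\varphi_j(x)=V^{1-|y_j|_1}x^{\underline{y_j}},\qquad a_i(x;\omega)=\sum_{j\in\mathcal I_i}\omega_j\varphi_j(x),\qquad f_i(z;\omega)=\sum_{j\in\mathcal I_i}\omega_jz^{y_j}.$$
The process $X$ jumps from $x$ to $x+v_i$ at rate $a_i(x;\omega^*)$. The following assumption is in force throughout.

**Assumption 1.** The true rate constants $\omega^*\in[0,\infty)^N$ do not depend on $V$. Each channel has at least one and at most $s$ indices with $\omega_j^*>0$. The vectors $v_i$ span $\mathbb R^n$.

On bounded time intervals, the concentration $Z_t=X(t)/V$ approximately follows the flow $\phi_t$ of the vector field $F(z)=\sum_iv_if_i(z;\omega^*)$; see [6, Chapter 11]. We denote by $R_i(t)$ the number of activations of channel $i$ up to time $t$, and by $\widetilde R_i$ its compensated martingale.

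Positive constants $c,C$ may change from line to line. They never depend on $V$, on $T$, or on a variable coefficient vector $\omega$ or $\eta$.

## 3 Learning the reactions from fluctuations: inverse problem

### 3.1 The likelihood and the derivatives of the rate functions

The log-likelihood of a trajectory is
$$\ell(\omega)=\sum_{i=1}^K\Big[\int_0^T\ln a_i(X(t-);\omega)\,dR_i(t)-\int_0^Ta_i(X(t);\omega)\,dt\Big].$$
We measure a perturbation $\eta=\omega-\omega^*$ at a point $z$ by
$$J_k(z,\eta)^2=\sum_{i=1}^K\sum_{|\alpha|_1\le k}\big(\partial^\alpha f_i(z;\eta)\big)^2 .$$

In this section, $z$ ranges over a fixed compact subset of $(0,\infty)^n$. Taylor's formula gives $|\eta|\le CJ_d(z,\eta)$. For any fixed polynomial $q$ of degree at most $k$,
$$\Big|\sum_{j\in\mathcal I_i}q(y_j)\,\eta_jz^{y_j}\Big|=\big|q(z_1\partial_1,\dots,z_n\partial_n)f_i(z;\eta)\big|\le CJ_k(z,\eta). \tag{2}$$
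Thus $k$ derivatives control $k$ moments of the signed measure with mass $\eta_jz^{y_j}$ at the complex $y_j$.

### 3.2 Learning task 1: maximize the likelihood over candidate networks

Let $\Omega\ni\omega^*$ be a union of closed coordinate faces of $[0,\infty)^N$, each face being a candidate set of reactions. Denote by $\hat\omega^\Omega$ a maximizer of $\ell$ over $\Omega$. The rows of Table 1 correspond to three choices:

- $\Omega_*$, the smallest face containing $\omega^*$;
- $\Omega_s$, the nonnegative vectors with at most $s$ nonzero entries per channel;
- $\Omega_+=[0,\infty)^N$.

For a nonempty set $\Gamma\subset(0,\infty)^n$, let $k(\Gamma,\Omega)$ be the least $k\ge0$ such that
$$\omega\in\Omega\ \text{ and }\ J_k(z,\omega-\omega^*)=0\ \text{ for all }z\in\Gamma\quad\Longrightarrow\quad\omega=\omega^* .$$

**Proposition 1.** Let $\Omega$ be $\Omega_*$, $\Omega_s$ or $\Omega_+$, and let $k$ be the corresponding entry of Table 1. Then $|\omega-\omega^*|\le CJ_k(z,\omega-\omega^*)$ for all $\omega\in\Omega$. In particular, $k(\Gamma,\Omega)\le k$ for every $\Gamma$.

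*Proof.* Given at most $m$ distinct points, some product of at most $m-1$ affine functions equals one at a prescribed point and zero at the others. For $\omega\in\Omega_s$, the vector $\eta=\omega-\omega^*$ has at most $2s$ nonzero entries per channel. So (2) gives $|\eta|\le CJ_{2s-1}(z,\eta)$.

Interpolating only on the true complexes gives, for every $\eta\in\mathbb R^N$,
$$|\eta|\le C\big(J_{s-1}(z,\eta)+\operatorname{off}(\eta)\big),\qquad \operatorname{off}(\eta)=\sum_{j:\,\omega_j^*=0}|\eta_j|z^{y_j}. \tag{3}$$
This settles $\Omega_*$.

Finally, list the true complexes of channel $i$ as $p_1,\dots,p_s$, with repetitions if necessary, and set $P_i(y)=\prod_{m=1}^s|y-p_m|^2$. This polynomial vanishes at the true complexes and is at least one at all others. For $\omega\ge0$, (2) therefore gives $\operatorname{off}(\eta)\le CJ_{2s}(z,\eta)$. Now apply (3). ∎

### 3.3 Learning task 2: determine a sparse network by convex optimization

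The set $\Omega_s$ is in general not convex, and replacing it by $\Omega_+$ can cost one more derivative. A suitable penalty avoids this loss.

Following [17], let $\ell^{(\epsilon)}$ be $\ell$ with each $a_i$ replaced by $G_\epsilon(a_i)$, where $G_\epsilon(a)=\epsilon\ln(1+e^{a/\epsilon})$. Since $G_\epsilon$ and $-\ln G_\epsilon$ are convex, $-\ell^{(\epsilon)}$ is convex on $\mathbb R^N$. Define $\hat\omega^\lambda$ as a minimizer over $\mathbb R^N$ of
$$-\frac1T\ell^{(\epsilon)}(\omega)+\lambda\sum_{j=1}^Nw_j|\omega_j|,\qquad w_j=\frac{b_j}T\int_0^T\varphi_j(X(t))\,dt,\qquad b_j=(2d^2)^s+|y_j|^{2s}. \tag{4}$$
The FISTA scheme used in [17] applies to this problem. Unlike the preconditioning there, the weights $w_j$ change the minimizer.

**Proposition 2.** For all $\omega\in\mathbb R^N$, with $\eta=\omega-\omega^*$,
$$\sum_jb_jz^{y_j}\big(|\omega_j|-\omega_j^*\big)\ge c|\eta|-CJ_{2s-1}(z,\eta).$$

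*Proof.* Set $q_i(y)=(2d^2)^s+|y|^{2s}-P_i(y)$. The terms of degree $2s$ cancel, whatever the true complexes are. Hence $q_i$ has degree at most $2s-1$.

Let $j\in\mathcal I_i$. If $\omega_j^*>0$, then $q_i(y_j)=b_j$. Otherwise $1\le P_i(y_j)\le(2d^2)^s$, so $0\le q_i(y_j)\le b_j-1$. In both cases,
$$b_j\big(|\omega_j|-\omega^*_j\big)\ge q_i(y_j)\eta_j+\mathbf 1_{\{\omega_j^*=0\}}|\eta_j| .$$
Multiply by $z^{y_j}$ and sum. By (2), the result is at least $\operatorname{off}(\eta)-CJ_{2s-1}(z,\eta)$. The claim follows from (3). ∎

## 4 Examples

We compute or bound $k(\Gamma,\Omega)$ for three kinds of systems, using the full library. The observation times then follow from Theorem 1.

### 4.1 Example 1: the entries of Table 1 are attained

Take one species, with birth rate function $p(z)$ and death rate function $p(1)z^d$. Suppose $p$ has nonnegative coefficients and degree at most $d$, and is not a multiple of $z^d$. Then $p'(1)<d\,p(1)$, so $\Gamma=\{1\}$ is a linearly stable equilibrium.

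For $1\le m\le d$, let $p_{\rm ev}$ and $p_{\rm odd}$ be the even and odd parts of $(1+z)^m$. Their difference is $(1-z)^m$. In each row below, both networks lie in $\Omega$, and their rate functions agree to order $m-1$ at $z=1$.

| $\Omega$ | $m$ | true birth rate | alternative birth rate |
|---|---|---|---|
| $\Omega_*$ (for $s\ge2$) | $\min(d,s-1)$ | $p_{\rm ev}+p_{\rm odd}$ | $2p_{\rm ev}$ |
| $\Omega_s$ | $\min(d,2s-1)$ | $p_{\rm ev}$ | $p_{\rm odd}$ |
| $\Omega_+$ | $\min(d,2s)$ | $p_{\rm odd}$ | $p_{\rm ev}$ |

The true birth rate has at most $s$ terms, so Proposition 1 gives $k(\Gamma,\Omega)=m$. In the second row, the two networks have no birth reaction in common. The third row with $d=2$ is (1). Adding independent species $\emptyset\rightleftharpoons S_l$ gives examples for every $n$.

### 4.2 Example 2: gene expression

Consider $\emptyset\rightleftharpoons S_1$, $\ S_1\xrightarrow{\kappa}S_1+S_2$, $\ S_2\to\emptyset$ at its equilibrium $\Gamma=\{z^*\}$. Here $s=1$. At $z^*$, the translation rate $\kappa z_1$ is matched in value by a constant, and to first order by $\frac\kappa2(z_1^*+z_1^2/z_1^*)$. Hence $k(\Gamma,\Omega_1)=1$ and $k(\Gamma,\Omega_+)=2$.

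If each channel is known to contain one reaction, the network is found as soon as $T\to\infty$. Verifying from the data that each channel contains one reaction requires $T\gg V$.

### 4.3 Example 3: oscillating systems

Let $\Gamma$ be a periodic orbit, and let $\nu\le\infty$ be the least degree of a nonzero polynomial vanishing on it. Then
$$k(\Gamma,\Omega)\le\max(0,\,d-\nu+1).$$
Indeed, if $k=k(\Gamma,\Omega)\ge1$, some nonzero $f_i(\cdot\,;\eta)$ vanishes on $\Gamma$ together with its derivatives up to order $k-1$. Its degree is then at least $k$. So one of its derivatives of order $k-1$ is a nonzero polynomial of degree at most $d-k+1$ vanishing on $\Gamma$.

For $d=2$, this gives $k\le1$ unless the orbit lies in a hyperplane, and $k=0$ unless it lies on a quadric. In particular, every bimolecular network with two species, running near an exponentially attracting periodic orbit, is learned as soon as $T\to\infty$. No sparsity is needed.

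## 5 Asymptotic analysis of the two learning tasks

All limits are taken as $V\to\infty$. The initial law of $X$ may depend on $V$, but not on the rate constants.

**Assumption 2.** The time $T=T(V)\ge1$ satisfies $\ln T=O(\ln V)$, and $\epsilon=\epsilon(V)\in(0,1]$.

We use one of the following two assumptions on the dynamics.

**Assumption 3.** There is a compact set $D\subset(0,\infty)^n$ such that $\mathbf P(Z_t\in D\text{ for all }t\le T)\to1$.

**Assumption 4.** The set $\Gamma\subset(0,\infty)^n$ is an equilibrium or a periodic orbit of $F$. The distance $\rho$ to $\Gamma$ satisfies $\rho(\phi_t(z))\le Ce^{-ct}\rho(z)$ for $t\ge0$ and $z$ near $\Gamma$. Each moment of $\sqrt V\rho(Z_0)$ is bounded in $V$.

Assumption 3 allows several equilibria, bifurcation points and chaos. Assumptions 2 and 4 together imply it (Lemma 3).

### 5.1 Learning task 1: the exact observation time

**Theorem 1.** Suppose that Assumptions 1, 2 and 4 hold, and let $k=k(\Gamma,\Omega)$.

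1. If $T\to\infty$ and $T/V^{k-1}\to\infty$, then
$$|\hat\omega^\Omega-\omega^*|=O_P\big(\sqrt{V^{k-1}/T}\big).$$
2. If $k\ge1$, there is $\tilde\omega\in\Omega\setminus\{\omega^*\}$, independent of $V$, with the following two properties.
   - If $T=O(V^{k-1})$, no estimator is consistent under both $\omega^*$ and $\tilde\omega$.
   - If $\theta=\theta(V)\in(0,1]$ and $\theta=o(\sqrt{V^{k-1}/T})$, the total variation distance between the laws of the trajectory under $\omega^*$ and under $\omega^*+\theta(\tilde\omega-\omega^*)$ tends to zero.

For $T=o(V^{k-1})$ one can take $\theta=1$, so two fixed networks become indistinguishable. If $\Omega$ is convex, the last statement also shows that the rate in part 1 cannot be improved uniformly near $\omega^*$.

### 5.2 Learning task 2: optimality of the weighted penalty

Put $L=\ln V$ when working under Assumption 3, and $L=1$ under Assumption 4. Let
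$$\bar J_k(\eta)^2=\frac1T\int_0^TJ_k(Z_t,\eta)^2\,dt .$$
The main estimate says that the likelihood detects derivatives of the rate functions along any confined trajectory.

**Proposition 3.** Suppose that Assumptions 1 and 2 hold, together with Assumption 3 or 4, and that $T/L\to\infty$. There are a constant $r>0$ and random variables $1\le\Xi=O_P(1)$ and $\zeta=o_P(1)$ such that, with probability tending to one,
$$\ell(\omega^*)-\ell(\omega^*+\eta)\ \ge\ \frac{T}{\Xi\,V^{k-1}}\big(\bar J_k(\eta)^2-\zeta|\eta|^2\big)_+-\Xi L \tag{5}$$
for all $|\eta|\le r$ and $0\le k\le d$. The same holds for $\ell^{(\epsilon)}$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, together with Assumption 3 or 4. Let
$$k=\min(d,2s-1),\qquad\delta=\sqrt{LV^{k-1}/T},\qquad\lambda=\sqrt{L/(TV^{k+1})}.$$
If $\delta\to0$, then $|\hat\omega^\lambda-\omega^*|=O_P(\delta)$. In particular, $\{j:\hat\omega_j^\lambda>\sqrt\delta\}$ is the true set of reactions with probability tending to one.

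By Example 1 and Theorem 1, no estimator learns all these networks in time $O(V^{k-1})$. The time required in Theorem 2 is therefore optimal in the worst case under Assumption 4, and optimal up to $\ln V$ under Assumption 3.

The estimator of [17] instead penalizes the plain $l^1$ norm of the coefficients of each $a_i$, written as a polynomial in the copy numbers.

**Proposition 4.** Consider $\emptyset\rightleftharpoons S$ with unit rate constants, $X(0)\sim\mathrm{Poisson}(V)$, and the basis $1,x,\dots,x^d$. Suppose that Assumption 2 holds, $T\to\infty$ and $T=O(V^{d-1})$. For every choice of $\lambda>0$, possibly depending on the data, the estimator of [17] is inconsistent for the rate constants $\omega^*$.

For this network, (4) with $s=1$ is consistent however slowly $T$ tends to infinity.

## Appendix A. Propensities on the scale of the fluctuations

Let $g_i(z;\eta)=a_i(Vz;\eta)/V$ and $g=(g_1,\dots,g_K)$. The coefficients of the polynomial $g_i-f_i$ are $O(|\eta|/V)$. Define
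$$W(z,\eta)^2=\sum_i\sum_\alpha V^{-|\alpha|_1}\big(\partial^\alpha f_i(z;\eta)\big)^2 .$$
For $V\ge1$ we have $W^2\ge V^{-k}J_k^2$ for every $k$.

**Lemma 1.** Let $V\ge1$.

1. For $z$ in a bounded set, the coefficient vector of the polynomial map $\xi\mapsto g(z+\xi/\sqrt V;\eta)$ has norm between $cW(z,\eta)$ and $CW(z,\eta)$. In particular, $|g(z;\eta)|\le CW(z,\eta)$.
2. For all $z,z'\in\mathbb R^n$, we have $W(z',\eta)\le C(1+\sqrt V|z'-z|)^d\,W(z,\eta)$.

*Proof.* Part 2 is Taylor's formula. For part 1, first take $n=1$ and $x=Vz+\sqrt V\xi$. Define the scaled Charlier polynomials by
$$\sum_\alpha H_\alpha(\xi)\frac{\theta^\alpha}{\alpha!}=e^{-\sqrt Vz\theta}\Big(1+\frac\theta{\sqrt V}\Big)^x .$$
The logarithm of the right side is
$$\xi\theta+\sum_{m\ge2}\frac{(-1)^{m-1}}m\big(zV^{1-m/2}+\xi V^{(1-m)/2}\big)\theta^m .$$
So $H_\alpha$ equals $\xi^\alpha$ plus terms of lower degree with bounded coefficients. Multiplying the generating function by $e^{\sqrt Vz\theta}$ and comparing coefficients gives
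$$V^{-y}x^{\underline y}=\sum_\alpha\binom y\alpha z^{y-\alpha}V^{-\alpha/2}H_\alpha(\xi).$$

Taking products over coordinates, we get for any $n$
$$g_i(z+\xi/\sqrt V;\eta)=\sum_\alpha\frac{\partial^\alpha f_i(z;\eta)}{\alpha!\,V^{|\alpha|_1/2}}\,H_\alpha(\xi). \tag{6}$$
The change of basis from $(H_\alpha)$ to $(\xi^\alpha)$ is triangular, with unit diagonal and bounded entries. Its inverse is therefore bounded too. ∎

## Appendix B. Three lemmas on the concentration process

For a compact set $D\subset(0,\infty)^n$, let $\tau$ be the exit time of $Z$ from $D$. Let $\Pi$ be the projection onto a compact box in $(0,\infty)^n$ containing $D$. Replacing the jump rates by $Vg_i(\Pi Z_t;\omega^*)$ does not change the process up to time $\tau$, so in this appendix we work with this modified process on $V^{-1}\mathbb Z^n$. For large $V$, its rates lie between $cV$ and $CV$.

Let $\psi_t$ be the flow of the bounded Lipschitz field $F\circ\Pi$, and put $Y_t=V^{-1}\sum_iv_i\widetilde R_i(t)$. If $Z_0=z$, then
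$$Z_t-\psi_t(z)=\int_0^t\big[F(\Pi Z_u)-F(\Pi\psi_u(z))\big]du+O(t/V)+Y_t .$$
The inequalities of Gronwall and Burkholder–Davis–Gundy give, for fixed $t_0,m$ and all $h\le1$,
$$\mathbf E_z\sup_{t\le t_0}\big|\sqrt V(Z_t-\psi_t(z))\big|^m\le C,\qquad \mathbf E_z|Z_h-\psi_h(z)-Y_h|\le Ch\big(\sqrt{h/V}+1/V\big). \tag{7}$$

We use the martingale central limit theorem in the following form [6, Theorem 7.1.4]. Suppose square-integrable martingales start at zero, their largest jumps tend to zero in $L^2$, and their predictable covariations are continuous and converge in probability to $t\Sigma$. Then they converge in law to Brownian motion with covariance $\Sigma$.

**Lemma 2.** There is $c>0$ such that, for large $V$ and all $T\ge1$, $\eta\in\mathbb R^N$ and $\beta>0$,
$$\mathbf P\Big(\tau>T,\ \ \frac1T\int_0^T|g(Z_t;\eta)|^2dt<\frac cT\int_0^T\big(W(Z_t,\eta)^2\wedge1\big)dt-\frac1T-\beta\Big)\le e^{-\beta^2T/2}.$$

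*Proof.* Put $\xi=\sqrt{V/h}\,(Z_h-\psi_h(z))$. We claim that there are $h\in(0,1]$ and $c>0$ such that
$$\mathbf P_z(|q(\xi)|\ge c)\ge\tfrac12 \tag{8}$$
for all large $V$, all states $z\in D$, and all polynomial maps $q:\mathbb R^n\to\mathbb R^K$ of degree at most $d$ with unit coefficient vector.

Otherwise, for each $m$, (8) fails with $h=c=1/m$ for some $V_m\ge m^2$, $z_m$ and $q_m$. Along a subsequence, $z_m\to z$ and $q_m\to q\ne0$. The martingales $t\mapsto\sqrt{V/h}\,Y_{ht}$ have jumps of size $O(m^{-1/2})$. Their predictable covariations tend to $t\Sigma$, where
$$\Sigma=\sum_if_i(z;\omega^*)\,v_iv_i^\top$$
is positive definite by Assumption 1. By (7), $\xi$ converges in law to $\mathcal N(0,\Sigma)$. The zero set of $q$ is a Lebesgue null set, so $\mathbf P(|q_m(\xi)|\ge1/m)\to1$. This contradiction proves (8).

Fix this $h$ and write $W_0=W(\psi_h(z),\eta)$. By (8) and Lemma 1(1),
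$$\mathbf E_z\big[|g(Z_h;\eta)|^2\wedge1\big]\ge c\,(W_0^2\wedge1).$$
By (7) and Lemma 1(2),
$$\mathbf E_z\big[W(Z_h,\eta)^2\wedge1\big]\le C\,(W_0^2\wedge1).$$
Hence, for a small $c\le1$, the variables
$$\Delta_t=\mathbf 1_{\{t<\tau\}}\Big[|g(Z_{t+h};\eta)|^2\wedge1-c\big(W(Z_{t+h},\eta)^2\wedge1\big)\Big]\in[-1,1]$$
have nonnegative conditional means given the past $\mathcal F_t$.

Let $I=\int_0^{T-h}(\mathbf E[\Delta_t\mid\mathcal F_t]-\Delta_t)\,dt$. Grouping times modulo $h$ gives $I=\int_0^hI_u\,du$. Each $I_u$ is a sum of at most $T/h$ martingale differences with conditional range of length at most two. By Jensen's inequality and Hoeffding's lemma,
$$\mathbf Ee^{\beta I}\le\frac1h\int_0^h\mathbf Ee^{\beta hI_u}du\le e^{\beta^2T/2}.$$
So $\int_0^{T-h}\Delta_t\,dt\ge-\beta T$ outside an event of probability at most $e^{-\beta^2T/2}$. The omitted interval $[0,h]$ accounts for the term $1/T$. ∎

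Under Assumption 4, let $\bar Z_t$ be a point of $\Gamma$ nearest to $Z_t$. Let $\mu$ be the invariant probability measure of the flow on $\Gamma$. It has full support in $\Gamma$.

**Lemma 3.** Suppose that Assumptions 1, 2 and 4 hold, and let $D=\{\rho\le\rho_0\}$ with $\rho_0>0$ small. Then $\mathbf P(\tau\le T)\to0$, and for each $m$,
$$\sup_{t\ge0}\mathbf E\big[\mathbf 1_{\{t<\tau\}}(\sqrt V\rho(Z_t))^m\big]\le C_m .$$
If $T\to\infty$, then for every polynomial $\chi$ the averages of $\chi(Z_t)$ and $\chi(\bar Z_t)$ over $[0,T]$ converge in probability to $\int\chi\,d\mu$.

*Proof.* For large fixed $t_0$, the function $U(z)=\int_0^{t_0}\rho(\phi_t(z))^2dt$ is smooth near $\Gamma$. There it satisfies
$$c\rho^2\le U\le C\rho^2,\qquad|\nabla U|\le C\rho,\qquad\nabla U\cdot F=(\rho\circ\phi_{t_0})^2-\rho^2\le-\tfrac12\rho^2 .$$
Let $\Theta=1+VU$, and let $\mathcal A$ be the generator of $Z$. On $D$, the jumps of $\Theta$ equal $\nabla U\cdot v_i+O(1/V)=O(\sqrt{\Theta/V})$. Hence $\mathcal A\Theta\le-c\Theta+C$, and
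$$\mathcal A\Theta^m\le m\Theta^{m-1}\mathcal A\Theta+C_m\Theta^{m-1}\le-c\Theta^m+C_m .$$

Dynkin's formula for $e^{ct}\Theta^m$, stopped at $\tau$, gives the moment bound. Applied to $\Theta^m$, it gives $\mathbf E[\Theta(Z_{T\wedge\tau})^m;\,Z_0\in D]\le C_mT$. At exit we have $\Theta\ge cV$. So $\mathbf P(\tau\le T)\le\mathbf P(Z_0\notin D)+C_mTV^{-m}$, which tends to zero for large $m$.

Let $t_1$ be the period, with $t_1=1$ for an equilibrium. By (7) and the moment bound, uniformly in $t$,
$$\mathbf E\Big[\mathbf 1_{\{t<\tau\}}\sup_{u\le t_1}|Z_{t+u}-\phi_u(\bar Z_t)|\Big]\le CV^{-1/2}.$$
The average of $\chi(\phi_u(\bar Z_t))$ over $u\in[0,t_1]$ is $\int\chi\,d\mu$. Cutting $[0,T]$ into periods proves the last claim for $Z_t$. The moment bound transfers it to $\bar Z_t$. ∎

Put $u_i(\eta)=g_i(Z_{t-};\eta)/g_i(Z_{t-};\omega^*)$. With all integrals taken over $[0,T\wedge\tau]$, define
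$$\mathcal M(\eta)=\sum_i\int u_i(\eta)\,d\widetilde R_i,\qquad Q(\eta,\eta')=\sum_i\int u_i(\eta)u_i(\eta')\,dR_i .$$
Let $A$ be the compensator of $Q$. We write $Q(\eta)=Q(\eta,\eta)$, and likewise for $A$. Then $A(\eta)$ is comparable to $V\int|g(Z_t;\eta)|^2dt$. Under Assumption 4, we introduce the deterministic Euclidean norm
$$\|\eta\|^2=VT\int W(z,\eta)^2\,\mu(dz).$$

**Lemma 4.** In the setting of Lemma 3,
$$\mathbf E\big[\mathbf 1_{\{t<\tau\}}|g(Z_t;\eta)|^m\big]\le C_m\big(\|\eta\|/\sqrt{VT}\big)^m. \tag{9}$$
If $T\to\infty$, there is $\Xi=O_P(1)$ such that, for all $\eta$,
$$|\mathcal M(\eta)|\le\Xi\|\eta\|,\qquad\Xi^{-1}\|\eta\|^2\le Q(\eta)\le\Xi\|\eta\|^2 .$$
Moreover, $Q-A=o_P(1)$ in the operator norm associated with $\|\cdot\|$.

*Proof.* The restrictions to $\Gamma$ of the functions $W(\cdot,\eta)^2$ lie in a finite-dimensional space independent of $V$. On this space, the $L^1(\mu)$ norm is equivalent to every other norm. So on the sphere $\mathbb S=\{\|\eta\|^2=VT\}$ we have $\sup_\Gamma W(\cdot,\eta)^2\le C_0$. Lemmas 1 and 3 now give (9). If $T\to\infty$, applying Lemma 3 to a basis of this space gives
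$$\sup_{\eta\in\mathbb S}\Big|\frac1T\int_0^TW(\bar Z_t,\eta)^2dt-1\Big|=o_P(1). \tag{10}$$

Work in an orthonormal basis for $\|\cdot\|$. By (9), the coordinates of $\mathcal M$ have bounded variance and the trace of $A$ has bounded mean. The entries of $Q-A$ are martingales with variance $O(1/(VT))$. It remains to bound $A$ from below.

Fix $\gamma>0$. By Markov's inequality, there is $B$ such that the following hold outside an event of probability $\gamma$:

- $A\le B\|\cdot\|^2$;
- the times $t<T\wedge\tau$ with $\sqrt V\rho(Z_t)>B$ have total length at most $T/(4C_0)$.

At the remaining times, Lemma 1(2) gives $W(Z_t,\eta)^2\wedge1\ge c_BW(\bar Z_t,\eta)^2$ for $\eta\in\mathbb S$. From now on we also discard events of vanishing probability. By (10), the time average of $W(Z_t,\eta)^2\wedge1$ is at least $c_B/2$.

Lemma 2, with a small constant $\beta$, then gives $A(\eta)\ge c_B'\|\eta\|^2$ on any deterministic subset of $\mathbb S$ of bounded cardinality. Choose a net of $\mathbb S$ with relative mesh $\frac12\sqrt{c_B'/B}$. Its cardinality can be taken independent of $V$. Since $\sqrt A$ is a seminorm bounded by $\sqrt B\|\cdot\|$, we obtain $A\ge\frac14c_B'\|\cdot\|^2$ everywhere. As $\gamma$ was arbitrary, the proof is complete. ∎

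## Appendix C. Proofs of the results in Section 5

For upper bounds we work on $\{\tau>T\}$, whose probability tends to one. On this event, for large $V$, we have $|u_i(\eta)|\le C|\eta|$. Also $\int_0^T\varphi_j(X(t))\,dt>0$ for every $j$, so the estimators exist by coercivity.

Since $u-\ln(1+u)\ge u^2/(2+2|u|)$ for $u\ge-1$,
$$\ell(\omega^*)-\ell(\omega^*+\eta)=\sum_i\int\big[u_i-\ln(1+u_i)\big]dR_i-\mathcal M(\eta)\ \ge\ \frac{Q(\eta)}{2+C|\eta|}-\mathcal M(\eta) \tag{11}$$
whenever all $u_i=u_i(\eta)\ge-1$. Fix $r>0$ such that $|u_i(\eta)|\le\frac12$ for $|\eta|\le r$.

**Proof of Theorem 1.** *Part 1.* We first show that
$$\int J_k(z,\eta)^2\mu(dz)\ge c|\eta|^2\qquad\text{for }\eta\in\Omega-\omega^* . \tag{12}$$
For each face $\Omega'\subset\Omega$, the cone $\{\omega-t\omega^*:\omega\in\Omega',\ t\ge0\}$ is finitely generated, hence closed. Suppose the left side of (12) vanishes at a point $\omega-t\omega^*$ of this cone. If $t>0$, the definition of $k$ gives $\omega/t=\omega^*$. If $t=0$, every $f_i(\cdot\,;\omega)$ vanishes at a positive point, so $\omega=0$. Thus the left side vanishes only at the origin of the cone. Compactness of its unit sphere gives (12).

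Let $\eta=\hat\omega^\Omega-\omega^*$. The left side of (11) is then nonpositive, so Lemma 4 gives $\|\eta\|\le\Xi^2(2+C|\eta|)$. By (12), $\|\eta\|\ge c\sqrt{T/V^{k-1}}\,|\eta|$. Since $T/V^{k-1}\to\infty$, the claim follows.

*Part 2.* By minimality of $k$, there is $\tilde\omega\in\Omega\setminus\{\omega^*\}$ with $J_{k-1}(\cdot,\tilde\omega-\omega^*)=0$ on $\Gamma$. For $\eta=\theta(\tilde\omega-\omega^*)$, this gives $\|\eta\|^2\le C\theta^2TV^{1-k}$. The rate functions of the two networks agree on $\Gamma$, so every channel of $\tilde\omega$ contains a reaction. Hence $c\le1+u_i(\eta)\le C$ on $D$.

Let $\mathbf P_\theta$ be the law under $\omega^*+\eta$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of $\mathbf P$ from $\mathbf P_\theta$ for trajectories stopped at $T\wedge\tau$. By the identity in (11) and by (9),
$$\mathrm{KL}\le C\,\mathbf EQ(\eta)\le C\theta^2TV^{1-k}.$$
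For any event $E$ determined by the trajectory on $[0,T]$, the event $E'=E\cap\{\tau>T\}$ is determined by the stopped trajectory. Pinsker's inequality therefore gives
$$\mathbf P(E)-\mathbf P_\theta(E)\le\mathbf P(\tau\le T)+\sqrt{\mathrm{KL}/2}.$$
This proves the statement on total variation.

Now let $\theta=1$ and $T=O(V^{k-1})$, so that $\mathrm{KL}$ is bounded. Take an estimator that is consistent under $\omega^*$, and let $E$ be the event that it lies closer to $\omega^*$ than to $\tilde\omega$. Then $\mathbf P(E')\to1$. The data-processing inequality gives
$$\mathrm{KL}\ge\mathbf P(E')\ln\frac1{\mathbf P_1(E')}-\ln2 .$$
So $\mathbf P_1(E)$ stays bounded away from zero, and the estimator is inconsistent under $\tilde\omega$. ∎

**Proof of Proposition 3.** With probability tending to one, $\sum_iR_i(T)\le CVT$. For $|\eta|\le r$, all propensities along the path exceed $cV$. In that range, both $G_\epsilon(a)-a$ and $1-G_\epsilon'(a)$ lie in $[0,e^{-cV}]$. Hence $\ell^{(\epsilon)}-\ell$ and its gradient are $O(e^{-cV})$ on this ball, and it suffices to treat $\ell$.

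*Under Assumption 4.* By (11) and Lemma 4, after enlarging $\Xi$,
$$\ell(\omega^*)-\ell(\omega^*+\eta)\ge\Xi^{-1}\|\eta\|^2-\Xi\qquad\text{for }|\eta|\le r. \tag{13}$$
We have $\|\eta\|^2\ge TV^{1-k}\int J_k^2\,d\mu$. By Lemma 3, $\int J_k^2\,d\mu=\bar J_k(\eta)^2+o_P(1)|\eta|^2$ uniformly in $\eta$. This proves (5).

*Under Assumption 3.* With integrals stopped at $T\wedge\tau$, let
$$\mathcal E(\eta)=\sum_i\Big[\int\ln\sqrt{1+u_i}\,dR_i-\int\big(\sqrt{1+u_i}-1\big)\,a_i(X;\omega^*)\,dt\Big].$$
Then $e^{\mathcal E(\eta)}$ is a likelihood ratio and has mean one. On the event above, $\mathcal E$ is $CVT$-Lipschitz on $\{|\eta|\le r\}$. Markov's inequality and a union bound over a net of mesh $1/(VT)$ give $\sup_{|\eta|\le r}\mathcal E(\eta)\le C\ln V$, with probability tending to one. Therefore
$$\begin{aligned}\ell(\omega^*)-\ell(\omega^*+\eta)&=\sum_i\int_0^T\big(\sqrt{1+u_i}-1\big)^2a_i(X;\omega^*)\,dt-2\mathcal E(\eta)\\&\ge cV\int_0^T|g(Z_t;\eta)|^2dt-C\ln V .\end{aligned} \tag{14}$$

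For $|\eta|=1$ and $z\in D$, we have
$$W(z,V^{k/2}\eta)^2\wedge1\ge J_k(z,\eta)^2\wedge1\ge cJ_k(z,\eta)^2 .$$
Apply Lemma 2 to $V^{k/2}\eta$, for $\eta$ in a net of the unit sphere with mesh $V^{-d-1}$. The net has polynomially many points in $V$, so a union bound permits $\beta=C\sqrt{\ln V/T}$. The function $\eta\mapsto V^k|g(z;\eta)|^2$ is $CV^d$-Lipschitz on the sphere. By homogeneity, with probability tending to one and for all $\eta$,
$$\frac{V^k}T\int_0^T|g(Z_t;\eta)|^2dt\ge c\bar J_k(\eta)^2-C\Big(\sqrt{\frac{\ln V}T}+\frac1V\Big)|\eta|^2 .$$
The left side is also nonnegative. Inserting both bounds into (14) proves (5). ∎

**Proof of Theorem 2.** Since $k\ge1$ and $\delta\to0$, we have $T/L\to\infty$. Let $\Phi$ be $T$ times the objective in (4), and put $\Lambda=\lambda VT$. Then
$$\Lambda\delta=TV^{1-k}\delta^2=L .$$
On $D$ we have $\varphi_j(Vz)/V=z^{y_j}+O(1/V)$, and $J_{2s-1}=J_k$. Averaging Proposition 2 along the trajectory shows that the penalty in $\Phi$ changes between $\omega^*$ and $\omega^*+\eta$ by at least
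$$\Lambda\big(c_1|\eta|-C_1\bar J_k(\eta)\big).$$

Let $|\eta|=M\delta$ with $M$ fixed, so that $|\eta|\le r$ for large $V$. Put $c_2=c_1/(2C_1)$. If $\bar J_k(\eta)\le c_2|\eta|$, then (5) gives
$$\Phi(\omega^*+\eta)-\Phi(\omega^*)\ge L\big(\tfrac12c_1M-\Xi\big).$$
Otherwise $c_2|\eta|<\bar J_k(\eta)\le C|\eta|$, and (5) gives
$$\Phi(\omega^*+\eta)-\Phi(\omega^*)\ge L\big(\Xi^{-1}(c_2^2-\zeta)M^2-CM-\Xi\big).$$
For large $M$, both bounds are positive with limiting probability arbitrarily close to one. By convexity, all minimizers of $\Phi$ then lie within $M\delta$ of $\omega^*$. The claim on the set of reactions follows because $\delta\ll\sqrt\delta\to0$. ∎

**Proof of Proposition 4.** The optimization separates over channels, so we consider only births. Index the coefficients by $y=0,\dots,d$, so that $\omega^*=(1,0,\dots,0)$. The $l^1$ norm of the monomial coefficients of $a(\cdot\,;\omega)$ is $V|\omega_0|+\mathsf p(\omega)$, where $\mathsf p$ is a seminorm with $\mathsf p(\omega)\le C|\omega|$. Assumption 4 holds with $\Gamma=\{1\}$.

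Let $\eta^0$ be the coefficient vector of $(1-z)^d$, and put
$$\sigma=\|\eta^0\|=d!\sqrt{TV^{1-d}}=O(1).$$
The process $X$ is stationary. For $z=1$, the Charlier polynomials $H_\alpha$ in (6) form an orthogonal eigenbasis of its generator, with eigenvalues $-\alpha$ and $\mathbf EH_\alpha^2=\alpha!$. In particular the spectral gap is one, so the time average of each $H_\alpha H_{\alpha'}$ has variance $O(1/T)$. By (6) and Lemma 4, uniformly in $\eta$,
$$Q(\eta^0,\eta)=\frac{(-1)^d}{d!}\,\sigma^2\eta_d+o_P(1)\,\sigma\|\eta\|. \tag{15}$$

The same computation shows that the predictable variation of $\mathcal M(\eta^0)/\sigma$, up to time $tT$, tends to $t/d!$. By (9), the fourth powers of its jumps have expected sum $O(1/(VT))$. Hence
$$\mathcal M(\eta^0)/\sigma\ \Longrightarrow\ \mathcal N(0,1/d!). \tag{16}$$

Suppose that the estimator $\hat\omega=\omega^*+\eta$ satisfies $|\eta|=o_P(1)$, and put $\Lambda=\lambda VT$. Comparing the objective at $\hat\omega$ and $\omega^*$ and using (13), we get
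$$\|\eta\|\le O_P(1)\,(1+\sqrt\Lambda).$$

At the minimizer, the one-sided derivative of the objective in direction $-\eta^0$ is nonnegative. We have $\eta^0_0=1$, and $\hat\omega_0>0$ with probability tending to one. So
$$\partial_{\eta^0}\ell^{(\epsilon)}(\hat\omega)\ge\Lambda(1-C/V)\ge\Lambda/2 .$$
Replacing $\ell^{(\epsilon)}$ by $\ell$ changes the left side by $O(e^{-cV})=o(\sigma)$. On the other hand, Cauchy–Schwarz, Lemma 4 and (15) give
$$\partial_{\eta^0}\ell(\hat\omega)=\mathcal M(\eta^0)-\int\frac{u(\eta^0)\,u(\eta)}{1+u(\eta)}\,dR=\mathcal M(\eta^0)+o_P(1)\,\sigma\,(1+\sqrt\Lambda).$$
Consequently,
$$\mathcal M(\eta^0)\ge\tfrac12\Lambda-o_P(1)\,\sigma(1+\sqrt\Lambda)\ge-o_P(1)\,\sigma .$$
The last step minimizes over $\Lambda\ge0$ and uses $\sigma=O(1)$, so it is valid for random $\Lambda$. This contradicts (16). ∎
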